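# Minimax identification of the noise variance and the rank of smooth low rank processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** White measurement noise hides the rank deficiency of a spectral density, and removing it requires the noise variance. We determine how accurately this variance can be identified from $N$ samples of $p$ channels. The hidden process is Gaussian, its spectral density lies in a known trace-norm Hölder ball of order $\alpha>1/2$, and its rank $l$ is at most a fixed number $L<p$. The variance lies in $[1/2,2]$, and $p$ may grow with $N$ as long as $N/p$ is large. Put $\rho_d=(p/N)^{\alpha/(2\alpha+1-1/d)}$. We prove that the minimax error for the variance is of order $\rho_{l+1}/p$, and that it is attained without knowing $l$. Root-$N$ estimation is thus impossible, uniformly over the class, at every positive rank. If $L\le p/2$, the shortest confidence intervals that are valid for all ranks up to $L$ have length of order $\rho_{\min(L+1,2l+2)}/p$ at rank $l$. The smallest detectable power of an $(l+1)$-th source is of order $\rho_{l+1}$ when the variance is known. It is of order $\rho_{2l+2}$ when the variance is unknown and $2l+1\le L\le p/2$. These rates are sharp up to constants independent of $N$ and $p$.

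## I. Introduction

A large network is often driven by fewer sources than it has nodes. Its signals then form a $p$-dimensional stationary process $y(t)$ whose spectral density $\Phi_y$ has rank $l<p$. Cao, Lindquist and Picci [2, 3] based the modeling and identification of such processes on a deterministic relation $y_m(t)=H(z)y_l(t)$ between $l$ key components and the remaining $m=p-l$.

Cao and Li [1] took up the case in which only

$$\zeta(t)=y(t)+e(t),\qquad t=1,\dots,N,\tag{1}$$

is observed, where $e$ is white with covariance $\sigma^2I$. Their algorithm first subtracts $\sigma^2I$ from the sample covariance. It treats both $\sigma^2$ and $l$ as given, and they leave rank estimation for future work. Both quantities are determined by the spectral density $\Phi=\Phi_y+\sigma^2I$ of $\zeta$, whose smallest eigenvalue is $\sigma^2$. A finite record is less decisive, because a weak source whose direction turns quickly with frequency resembles additional white noise.

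Earlier work mostly addresses settings where this ambiguity does not arise. Regular errors-in-variables models of fixed order admit root-$N$ estimators [4]. For independent samples, there are detailed results on noise estimation and signal detection in spiked covariance models [5, 6]. Methods for counting dynamic factors [7, 8] rely on eigenvalues that diverge with $p$. The closest setting to ours is that of Rosuel, Vallet, Loubaton and Mestre [9], who give a consistent test for the presence of a low rank signal of bounded total power. For time-varying covariance matrices observed without noise, Jacod and Podolskij [10] test the rank through determinants, and Reiß and Winkelmann [11] obtain optimal detection rates. We know of no earlier minimax rate for $\sigma^2$, or for the rank under unknown $\sigma^2$, in the nonparametric model (1).

We obtain such rates for smooth spectra of bounded rank and bounded total power. They all belong to the increasing sequence

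$$\rho_d=(p/N)^{\frac{\alpha}{2\alpha+1-1/d}},\qquad d=1,2,\dots\tag{2}$$

Here $\rho_1=\sqrt{p/N}$ is the parametric rate. Estimating $p\sigma^2$ at rank $l$ has index $d=l+1$, so every further source worsens the exponent. If the rank is only known to be at most $L\le p/2$, certifying the estimate has index $\min(L+1,2l+2)$. For rank testing with $2l+1\le L\le p/2$, ignorance of the single number $\sigma^2$ doubles the index.

Several tools come from elsewhere. Lepski, Nemirovski and Spokoiny [12] found the exponents in (2) for the estimation of $L_d$ norms with even $d$, and we use their method of matching moments. Multiscale estimation of polynomial functionals goes back to [13, 14]. The passage to independent frequencies is a simple form of the equivalence in [15], and the limited independence of random polynomials is due to Joffe [16].

The main new difficulty is that $\sigma^2$ is shared by all frequencies. A prior built from separated bumps cannot hide a change in $\sigma^2$, since the gaps between the bumps reveal it. We construct overlapping random spectra that imitate a constant noise floor at every frequency and still obey the rank constraint. For the upper bounds we use the partial traces of an exterior power. They control the rank and the noise level together, with constants independent of $p$.

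Section II fixes the notation and Section III states the problems. Section IV constructs the procedures and proves the upper bounds (Theorem 4). Section V proves the lower bounds (Theorem 9), and Section VI concludes. Two standard estimates are proved in the Appendix.

## II. Notations and preliminaries

**For matrices.** Transpose and adjoint are written $X'$ and $X^*$. The operator, Frobenius and trace norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. Eigenvalues of Hermitian matrices are ordered as $\lambda_1\ge\dots\ge\lambda_p$. We write $[k]=\{1,\dots,k\}$.

**For function spaces.** An integral over frequency means $\int_{-\pi}^{\pi}d\theta/2\pi$. For a periodic matrix function $X$ and $k=\lceil\alpha\rceil-1$, set

$$\|X\|_\alpha=\sup_\theta\|X(\theta)\|_*+\sup_{\theta\ne\vartheta}\frac{\|X^{(k)}(\theta)-X^{(k)}(\vartheta)\|_*}{|\theta-\vartheta|^{\alpha-k}}.$$

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\Pi_K$ multiply the $h$-th Fourier coefficient by $\chi(h/K)$. This is convolution with a Schwartz kernel whose moments of positive order vanish. Taylor's formula therefore gives

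$$\sup_\theta\|X-\Pi_KX\|_*\le CK^{-\alpha}\|X\|_\alpha.\tag{3}$$

**For measurement sequences.** Let $R_h=\mathbb E\,\zeta(t+h)\zeta(t)'$, so that $\Phi(\theta)=\sum_hR_he^{-\mathrm ih\theta}$. On a segment of length $N_1$, let $\hat R_h$ be the average of the $N_1-|h|$ available products $\zeta(t+h)\zeta(t)'$. For Gaussian $\zeta$, the array of errors, viewed as one real vector, satisfies

$$\operatorname{Cov}\big((\hat R_h-R_h)_{|h|\le N_1/2}\big)\preceq 4N_1^{-1}\sup_\theta\|\Phi\|^2\,I.\tag{4}$$

Indeed, $\sum_h\operatorname{tr}(B_h'\hat R_h)$ is a quadratic form whose matrix has squared Frobenius norm $\sum_h\|B_h\|_F^2/(N_1-|h|)$, and the covariance of the segment has norm at most $\sup\|\Phi\|$.

## III. Problem description

In (1), let $y$ and $e$ be independent, real, centered, stationary Gaussian processes. Fix $\alpha>1/2$, $M>0$, an integer $L\ge1$ and $\delta\in(0,1/4)$. For $0\le l\le L$, define

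$$\mathcal M_l=\big\{(\Phi_y,\sigma^2):\ \|\Phi_y\|_\alpha\le M,\ \ \operatorname{rank}\Phi_y(\theta)\le l\ \text{for all }\theta,\ \ \tfrac12\le\sigma^2\le2\big\}.$$

No eigenvalue gap, model order or choice of key components is assumed. **Throughout, $p>L$ and $n:=N/p\ge n_0$. The constants $n_0,c,C$ depend only on $\alpha,M,L,\delta$, and the procedures may use these four numbers.**

We consider three problems.

1. Estimate $\sigma^2$.
2. Find an interval that covers $\sigma^2$ on all of $\mathcal M_L$ and is as short as possible on $\mathcal M_l$.
3. For $l<L$, test $\mathcal M_l$ against the alternative

$$\mathcal M_{l,L}(\rho)=\Big\{(\Phi_y,\sigma^2)\in\mathcal M_L:\ \int\lambda_{l+1}(\Phi_y)\ge\rho\Big\}.$$

The integral is the power of the $(l+1)$-th dynamic principal component.

As an illustration, take $p=7$ and $L=3$, the dimensions of the examples in [1], and let $\alpha=1$. Theorems 4 and 9 give rates $N^{-\gamma}$ with the following values of $\gamma$.

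| $l$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Error in $\sigma^2$ | 1/2 | 2/5 | 3/8 | 4/11 |
| Interval length | 2/5 | 4/11 | 4/11 | 4/11 |
| Test, $\sigma^2$ known | 1/2 | 2/5 | 3/8 | – |
| Test, $\sigma^2$ unknown | 2/5 | 4/11 | between 6/17 and 4/11 | – |

## IV. Identification of the noise variance and the rank

### A. Polynomial certificates

Fix $l\le L$ and put $D=l+1$. Let $P$ be the projector onto the antisymmetric tensors in $(\mathbb C^p)^{\otimes D}$. For $\mathbf Y=(Y_1,\dots,Y_D)$, let $\mathcal P_k(\mathbf Y)$ be the partial trace of $P(Y_1\otimes\dots\otimes Y_D)P$ over the last $D-k$ factors. Define

$$\mathcal E_1(\mathbf Y)=\mathcal P_0(\mathbf Y),\qquad \mathcal E_2(\mathbf Y,\tilde{\mathbf Y})=\sum_{k=0}^D\binom Dk^2\operatorname{tr}\big(\mathcal P_k(\mathbf Y)\mathcal P_k(\tilde{\mathbf Y})\big).$$

Thus $\mathcal E_\nu$ is multilinear in $\nu$ groups of $D$ slots, and it is real on Hermitian arguments. We write $\mathcal E_\nu(Y)$ when every slot contains $Y$.

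**Lemma 1.** *Let $x\succeq0$ have rank at most $L$ and eigenvalues $\mu_1\ge\mu_2\ge\cdots$. If $\operatorname{rank}x\le l$, then $\mathcal E_1(x)=\mathcal E_2(x)=0$. Moreover,*

$$\mathcal E_\nu\Big(x+\frac vpI\Big)\ge c\prod_{i\le D}(\mu_i+|v|)^\nu\tag{5}$$

*holds for $\nu=1$ if $v\ge0$. It holds for $\nu=2$ and all real $v$ if $l<L\le p/2$.*

*Proof.* Let $Y$ be Hermitian with eigenvalues $y_i$. For $T\subset[p]$, put $y_T=\prod_{i\in T}y_i$, and let $E_T$ project onto the wedge product of the corresponding eigenvectors. Then $PY^{\otimes D}P=\sum_{|T|=D}y_TE_T$. The partial trace of $E_T$ is the average of the $E_S$ over $S\subset T$ with $|S|=k$. Hence

$$\mathcal E_1(Y)=q_\emptyset,\qquad\mathcal E_2(Y)=\sum_Sq_S^2,\qquad q_S:=\sum_{T\supset S,\ |T|=D}y_T.$$

This proves the first assertion.

Now let $y_i=\mu_i+v/p$. Then

$$q_\emptyset=\sum_{|S|\le D}\mu_S\binom{p-|S|}{D-|S|}\Big(\frac vp\Big)^{D-|S|}.$$

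The binomial coefficients are at least $cp^{D-|S|}$. For $v\ge0$, keeping the terms with $S\subset[D]$ gives (5).

For $\nu=2$ and $S\subset[D]\subset[L]$, inclusion and exclusion give

$$\sum_{S\subset U\subset[L]}(-1)^{|U\setminus S|}q_U=\sum_{|T|=D,\ T\cap[L]=S}y_T=y_S\binom{p-L}{D-|S|}\Big(\frac vp\Big)^{D-|S|}.$$

Since $p-L\ge D$, we get $|y_S|\,|v|^{D-|S|}\le C\mathcal E_2(Y)^{1/2}$. Sum over $S\subset[D]$ and use $|y_i|+|v|\ge(\mu_i+|v|)/2$. ∎

**Lemma 2.** *Let $x$ be as in Lemma 1. Fill some slots of $\mathcal E_\nu$ with $x$ and some with arbitrary matrices $B_i$, leaving $k\ge0$ slots free. The coefficient tensor of the resulting $k$-linear form has Frobenius norm at most*

$$Cp^{k/2}\prod_{i\le D}(1+\mu_i)^\nu\prod_i\|B_i\|_*.$$

*Proof.* Expand $x=\sum_{a\le L}\mu_au_au_a^*$, and expand each $B_i$ by its singular value decomposition. By antisymmetry, a term vanishes if the same $u_au_a^*$ occurs twice in one group. The weights of the remaining terms sum to at most $C\prod_{i\le D}(1+\mu_i)^\nu\prod\|B_i\|_*$. It therefore suffices to treat rank-one contractions in the filled slots.

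The form $\mathcal E_\nu$ is a linear combination, with coefficients independent of $p$, of traces of a permutation operator times the tensor product of all the arguments. Each such trace factors over the cycles of the permutation. A cycle with no free slot contributes at most one in modulus. Any other cycle has the form $\operatorname{tr}(A_1Y_1\cdots A_jY_j)$ with free slots $Y_i$ and contractions $A_i$. Its coefficient tensor has norm $\prod\|A_i\|_F\le p^{j/2}$. ∎

### B. Estimation of the certificates

Take segments numbered $0,\dots,2L+2$, each of length $N_1=\lfloor N/(4L+6)\rfloor$, separated by gaps of the same length. By Lemma 10(a), treating them as independent changes probabilities by at most $CN^{1/2-\alpha}$. We treat them as independent in this section. Put

$$K_0=n^{1/(2\alpha+1)},\qquad\eta=K_0^{-\alpha}=\sqrt{pK_0/N},\qquad\beta_d=(\rho_d/\eta)^d=K_0^{-\frac{\alpha}{2\alpha+1-1/d}}.$$

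Let $x=\Phi_y/\eta$, with eigenvalues $\mu_i(\theta)$. To a candidate variance $s$ associate $v=p(\sigma^2-s)/\eta$, so that $(\Phi-sI)/\eta=x+vI/p$.

Segment 0 supplies a pilot estimate and a weight:

$$\hat\Phi=\sum_h\chi(h/K_0)\hat R_h^{(0)}e^{-\mathrm ih\theta},\qquad\hat\mu_i=\frac{\lambda_i(\hat\Phi)-\lambda_p(\hat\Phi)}{\eta},\qquad w=\prod_{i\le D}(1+\hat\mu_i)^{-1}.$$

Let $G=1+2\|\hat\Phi-\Phi\|/\eta$. By Lemma 11, all moments of $G(\theta)$ are bounded uniformly in $\theta$. Weyl's inequality gives

$$G^{-1}\le\frac{1+\mu_i}{1+\hat\mu_i}\le G.\tag{6}$$

The quantity to be estimated is

$$F_\nu(s)=\int w^\nu\,\mathcal E_\nu(x+vI/p).$$

Set $\chi_0(h)=\chi(h/K_0)$, and $\chi_j(h)=\chi(2^{-j}h/K_0)-\chi(2^{1-j}h/K_0)$ for $j\ge1$. From segment $i$ form

$$\hat x_j^{(i)}=\eta^{-1}\sum_h\chi_j(h)\big(\hat R_h^{(i)}-s\,\mathbf 1_{h=0}I\big)e^{-\mathrm ih\theta}.$$

With $d=\nu D$ and $|\mathbf j|=j_1+\dots+j_d$, define

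$$\mathcal J=\big\{\mathbf j\in\mathbb N_0^d:(2\alpha+1)|\mathbf j|-\max\mathbf j\le\log_2K_0\big\},$$

$$T_\nu(s)=\sum_{\mathbf j\in\mathcal J}\int w^\nu\,\mathcal E_\nu\big(\hat x^{(1)}_{j_1},\dots,\hat x^{(d)}_{j_d}\big).$$

On $\mathcal J$ we have $2\alpha\max\mathbf j\le\log_2K_0$. Hence only lags up to $2n^{1/(2\alpha)}\le N_1/2$ occur. The statistic $T_\nu$ is a polynomial in $s$ of degree at most $d$.

**Proposition 3.** *If $d=\nu D\ge2$, then on $\mathcal M_L$, for every $v_0>0$,*

$$\mathbb E\sup_{|v|\le v_0}|T_\nu(s)-F_\nu(s)|\le C(1+v_0)^d\beta_d.$$

*Proof.* By polynomial interpolation, it suffices to treat a fixed $v\in\{0,\dots,d\}$. Condition on segment 0 and put $x_j=\mathbb E\hat x_j^{(i)}$. By (3),

$$\sum_jx_j=x+vI/p,\qquad\|x_0-x\|_*\le C,\qquad\|x_j\|_*\le C2^{-\alpha j}\quad(j\ge1).$$

Fix $\mathbf j$ and $S\subset[d]$, and fill each slot $i\notin S$ of $w^\nu\mathcal E_\nu$ with $x_{j_i}$. By Lemma 2 and (6), the resulting coefficient tensor $c_S(\theta)$ satisfies

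$$\|c_S\|_F\le Cp^{|S|/2}G^d\prod_{i\notin S}2^{-\alpha j_i}.\tag{7}$$

Taking $S=\emptyset$ shows that an index $\mathbf j\notin\mathcal J$ contributes at most $C2^{-\alpha|\mathbf j|}\int G^d$ to the bias.

For $\mathbf j\in\mathcal J$, the random error is a sum over nonempty sets $S$, where the slots in $S$ contain $\hat x^{(i)}_{j_i}-x_{j_i}$. Let $k=|S|$ and let $\hat c_S$ denote Fourier coefficients. By independence and (4), this term has second moment at most

$$C(\eta^2N)^{-k}\sum_{|h_i|\le2^{j_i+1}K_0,\ i\in S}\Big\|\hat c_S\Big(\sum_{i\in S}h_i\Big)\Big\|_F^2.$$

Sum first over the lag with the largest $j_i$, using Parseval's identity. By (7) and $pK_0=\eta^2N$, the result is at most

$$CK_0^{-1}2^{|\mathbf j|-\max\mathbf j}\int G^{2d}.$$

After averaging over segment 0, the definition of $\mathcal J$ yields

$$\mathbb E|T_\nu-F_\nu|\le C\sum_{\mathbf j\in\mathbb N_0^d}\min\Big\{2^{-\alpha|\mathbf j|},\ K_0^{-1/2}2^{(|\mathbf j|-\max\mathbf j)/2}\Big\}.$$

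Put $b=d\max\mathbf j-|\mathbf j|\in\mathbb N_0$. At most $(b+1)^d$ indices share given values of $b$ and $|\mathbf j|$. The second entry of the minimum equals $(K_02^{b/d})^{-1/2}2^{(1-1/d)|\mathbf j|/2}$. For fixed $b$, the sum over $|\mathbf j|$ thus splits into two geometric series, and the total is at most

$$C\sum_{b\ge0}(b+1)^d\,(K_02^{b/d})^{-\frac{\alpha}{2\alpha+1-1/d}}\le C\beta_d.\qquad∎$$

### C. Convergence analysis

**Theorem 4 (Upper bounds).** *Under the assumptions of Section III, the following procedures exist.*

*(a) One estimator $\hat\sigma^2$ such that, for every $l\le L$ and every model in $\mathcal M_l$, with probability at least $1-\delta$,*

$$|\hat\sigma^2-\sigma^2|\le C\rho_{l+1}/p.$$

*(b) If $L\le p/2$, one interval such that, for every $l\le L$ and every model in $\mathcal M_l$, with probability at least $1-\delta$ it contains $\sigma^2$ and has length at most $C\rho_{\min(L+1,2l+2)}/p$.*

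*(c) For each $l<L$, a test of $\mathcal M_l$ against $\mathcal M_{l,L}(\rho)$ with both error probabilities at most $\delta$. Here $\rho=C\rho_{l+1}$ if $\sigma^2$ is known, and $\rho=C\rho_{2l+2}$ if $\sigma^2$ is unknown and $L\le p/2$.*

*Proof.* Let $\tilde s=(p-L)^{-1}\sum_{i>L}\lambda_i(\hat\Phi(0))$. At $\theta=0$ we have

$$(p-L)|\tilde s-\sigma^2|\le|\operatorname{tr}(\hat\Phi-\Phi)|+L\|\hat\Phi-\Phi\|.$$

Lemma 11 therefore gives $\mathbb E|\tilde s-\sigma^2|\le C\eta/p$. Put $\mathcal S=[\tilde s-C_0\eta/p,\ \tilde s+C_0\eta/p]$.

Choose $C_0$ and then $C_1$ large. By Markov's inequality, (4) and Proposition 3, the following event has probability at least $1-\delta$ for every model in $\mathcal M_L$:

- $\sigma^2\in\mathcal S$ and $\int G^8\le C_0$;
- $|\operatorname{tr}(\hat R^{(0)}_0-R_0)|\le C_1\rho_1$;
- $\sup_{\mathcal S}|T_\nu-F_\nu|\le C_1\beta_d$ for all $l\le L$ and $\nu$ with $d=\nu(l+1)\ge2$.

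We work on this event. Define the observable quantities

$$\mathcal A_{\nu,l}=\{s\in\mathcal S:T_\nu(s)\le C_1\beta_d\},\qquad V_l=\int(1+\hat\mu_{l+1})^4.$$

They have two properties.

(i) If the rank is at most $l$, then $\sigma^2\in\mathcal A_{\nu,l}$ and $V_l\le C_0$. This holds because $F_\nu(\sigma^2)=0$ and $1+\hat\mu_{l+1}\le G$.

(ii) Let $s\in\mathcal A_{\nu,l}$. Suppose that either $\nu=1$ and $s\le\sigma^2$, or $\nu=2$ and $l<L\le p/2$. Then, whatever the true rank,

$$p|s-\sigma^2|\le C\rho_d,\qquad\int\lambda_{l+1}(\Phi_y)\le CV_l^{1/4}\rho_d.\tag{8}$$

To prove (8), note that $F_\nu(s)\le2C_1\beta_d$ and $|v|\le2C_0$. Let $f=(w^\nu\mathcal E_\nu(x+vI/p))^{1/d}$. Since $d\ge2$, we have $(\int f^2)^{1/2}\le F_\nu(s)^{1/d}\le C\rho_d/\eta$. By (5) and (6),

$$\frac{\mu_D+|v|}{1+\mu_D+|v|}\le CGf.$$

Consequently $|v|\le CGf$ and $\mu_D\le CG^2(1+\hat\mu_D)f$. Integrating and applying Hölder's inequality gives (8).

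(a) Put $\hat\sigma_0^2=\operatorname{tr}\hat R^{(0)}_0/p$. For $k\ge1$, put $\hat\sigma_k^2=\min\mathcal A_{1,k}$, or $\tilde s$ if this set is empty. By (i) and (ii), the interval $\mathcal B_k$ with center $\hat\sigma_k^2$ and radius $C\rho_{k+1}/p$ contains $\sigma^2$ whenever the rank is at most $k$. Take the least $k$ for which $\mathcal B_k\cap\dots\cap\mathcal B_L$ is nonempty, and output the midpoint of this intersection. On $\mathcal M_l$, both the output and $\sigma^2$ lie in $\mathcal B_l$.

(b) For each $l<L$ with $\mathcal A_{2,l}\ne\emptyset$, form the interval with center $\min\mathcal A_{2,l}$ and radius $C\rho_{2l+2}/p$. Intersect all these intervals with $\mathcal B_L$. Coverage follows from (ii), and the bound on the length follows from (i).

(c) If $\sigma^2$ is unknown, accept when $\mathcal A_{2,l}\ne\emptyset$ and $V_l\le C_0$. If $\sigma^2$ is known and $l\ge1$, accept when $\sigma^2\in\mathcal A_{1,l}$ and $V_l\le C_0$. Properties (i) and (ii) control the two errors. If $\sigma^2$ is known and $l=0$, accept when $\operatorname{tr}\hat R^{(0)}_0-p\sigma^2\le C_1\rho_1$. ∎

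## V. Limits of identification

### A. Random configurations and exchanges

Fix an integer $0\le r\le L$, the number of moments to be matched. Choose an integer $K\asymp n^{1/(2\alpha+1-1/(r+1))}$. Put $A=\kappa K^{-\alpha}$ and $\varepsilon^2=nA^2/K$. The small constant $\kappa$ will be chosen last. Then

$$A\asymp\kappa\rho_{r+1},\qquad K\le Cn,\qquad K\varepsilon^{2r+2}\le C\kappa^{2r+2}.\tag{9}$$

Let $\psi$ be smooth, even and supported in $(-1,1)$, with $\sum_{k\in\mathbb Z}\psi(\cdot-k)^2=1$. For the *sites* $k=0,\dots,K$, put $\phi_k(\theta)=\psi(K|\theta|/\pi-k)^2$. These functions are smooth and periodic, they sum to one, and only adjacent ones overlap.

A *configuration* consists of a *floor* $g_k\ge0$ at each site and a list of *atoms* $(k,a)$ with amplitudes $a\in[0,1]$. Floors and numbers of atoms per site will always be bounded by constants. Give each atom an independent direction $u$, uniform on $\{\pm p^{-1/2}\}^p$, and set

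$$\Phi=I+A\sum_k\phi_kY_k,\qquad Y_k=\frac{g_k}pI+\sum_{\text{atoms at }k}a\,uu'.\tag{10}$$

Suppose that all floors equal $g$ and that any two adjacent sites together carry at most $l$ atoms. For small $\kappa$, (10) then defines a model in $\mathcal M_l$ with

$$\sigma^2=1+Ag/p.\tag{11}$$

Introduce formal variables $z_{k,i}$ of weight $i$, and put $z_k(a)=\sum_{i=1}^ra^iz_{k,i}$. The *generating polynomial* of a random configuration is

$$\Gamma=\mathbb E\Big[\exp\Big(\sum_kg_kz_{k,1}\Big)\prod_{(k,a)}\big(1+z_k(a)\big)\Big].$$

**Monomials of weight greater than $r$ are always discarded.** Substituting $z_{k,i}=\mathbb E(u'\Theta_ku)^i/i!$ gives the Taylor polynomial of order $r$ of $\mathbb E\exp(\sum_k\operatorname{tr}\Theta_kY_k)$. Thus $\Gamma$ determines the moments of $(Y_k)$ up to order $r$.

We say that two random configurations differ by an *exchange* if the following holds. Given an auxiliary variable with the same law under both, each is the superposition of a common fixed configuration and independent pieces, and:

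- corresponding pieces live on the same interval of at most $C$ sites, and each site lies in at most two intervals;
- corresponding pieces have the same generating polynomial;
- in each pair, one piece is empty (no atoms and zero floor) with probability at least $c$.

By Lemma 10(b), it suffices to compare the laws of the *frequency data*. Given $\Phi$, these are independent vectors $\xi_i\sim N(0,\Phi(\pi i/N))$, $0\le i<2N$.

**Lemma 5.** *For small $\kappa$, an exchange changes the law of the frequency data by at most $C\kappa^{r+1}$ in total variation.*

*Proof.* Divide the pieces into a bounded number of classes, each with disjoint frequency supports. Replace one class at a time, conditionally on the auxiliary variable, the other pieces, and the directions of all atoms outside the class. The data then split into independent blocks.

A block contains at most $CN/K$ frequencies. Let $\Sigma_i\succeq I$ be the covariance of $\xi_i$ when the piece is empty. Write the contribution of the piece as $\Sigma_i^{1/2}Z_i\Sigma_i^{1/2}$, so that $0\preceq Z_i\preceq CAI$. Let $\pi_0,\pi_1$ be the two laws of $(Z_i)$, and let $\Lambda_0,\Lambda_1$ be the mixture likelihood ratios with respect to the empty piece. A Gaussian integral gives $\|\Lambda_1-\Lambda_0\|_{L^2}^2=f(1)$, where

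$$f(\omega)=\iint\prod_i\det(I-\omega Z_i\tilde Z_i)^{-1/2}\,d(\pi_1-\pi_0)(Z)\,d(\pi_1-\pi_0)(\tilde Z).$$

The coefficient of $\omega^j$ in the integrand is a polynomial of degree $j$ in $Z$. Hence $f$ has a zero of order at least $r+1$ at the origin.

Put $U=c_1/\varepsilon^2$ with $c_1$ small. By (9), $U\ge1$ for small $\kappa$, and the eigenvalues of $UZ_i\tilde Z_i$ lie in $[0,1/2]$. On $|\omega|\le U$, the integrand is therefore analytic and bounded by $\exp(U\sum_i\operatorname{tr}Z_i\tilde Z_i)$. Moreover,

$$U\sum_i\operatorname{tr}Z_i\tilde Z_i\le Cc_1\frac KN\sum_i\Big(1+\sum_{u,\tilde u}p\,(u'\Sigma_i^{-1}\tilde u)^2\Big),$$

where $u,\tilde u$ run over the boundedly many directions in the two copies.

Given $u$, the variable $\sqrt p\,u'\Sigma_i^{-1}\tilde u$ is a Rademacher sum of variance at most one. Its square has a bounded exponential moment with parameter $1/4$. For small $c_1$, Jensen's inequality gives $|f|\le C$ on the disc. The Schwarz lemma now yields $f(1)\le C\varepsilon^{2r+2}$.

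Since $\Lambda_0+\Lambda_1\ge c$, the squared Hellinger distance for the block is at most $Cf(1)$. Squared Hellinger distances are subadditive over independent blocks. There are at most $CK$ blocks, so (9) completes the proof. ∎

*Thinning* by $\vartheta\in(0,1)$ keeps each atom independently with probability $\vartheta$ and multiplies the floors by $\vartheta$. It replaces $z$ by $\vartheta z$ in every generating polynomial, so it preserves exchanges. The next lemma enforces a rank constraint on overlapping bumps.

**Lemma 6.** *Let $r\ge1$, and let $q$ be a fixed prime that bounds the number of atoms on any two adjacent sites. The configuration thinned by $q^{-2}$ is two exchanges away from one with the same floors and at most $r$ atoms on any two adjacent sites.*

*Proof.* Start from the atoms before thinning. For each pair $\{k,k+1\}$, $-1\le k\le K$, label its atoms by distinct elements of $\mathbb F_q$ and draw an independent uniform monic polynomial of degree $r$. The pair *passes* an atom if its label is a root. Keep the atoms passed by both pairs that contain them, and multiply the floors by $q^{-2}$.

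Each pair passes at most $r$ atoms. Any $r$ of its indicators are independent Bernoulli variables with mean $1/q$. A monomial of weight at most $r$ involves at most $r$ atoms, so making the indicators of a pair fully independent preserves its generating polynomial.

Do this for all even $k$, given the configuration and the indicators for odd $k$. Then do it for all odd $k$, given the configuration and the new even indicators. These are two exchanges, and the result is the thinned configuration. ∎

### B. Absorbing a noise floor

We need two elementary devices.

First, keep each fixed point of a uniform permutation of $m$ letters with probability $\vartheta\in(0,1)$. Call the resulting count $\mathrm{Poi}_m(\vartheta)$. It takes each value $0,\dots,m$ with positive probability, and

$$\mathbb E(1+z)^{\mathrm{Poi}_m(\vartheta)}=\sum_{j\le m}\frac{(\vartheta z)^j}{j!}.\tag{12}$$

Second, consider $W$ sites, and integrate over atoms $o=(k,a)$ with respect to the uniform probability measure. Write $z(o)=z_k(a)$. For symmetric functions $f_j$, expanding $z=(1+z)-1$ gives the usual inversion of factorial moments:

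$$\sum_{j\le r}\frac1{j!}\int f_j\prod_{i\le j}z(o_i)=\sum_{j\le r}\frac1{j!}\int J_j\prod_{i\le j}\big(1+z(o_i)\big),\qquad J_j=\sum_{i\le r-j}\frac{(-1)^i}{i!}\int f_{j+i}.\tag{13}$$

The last integral is over $i$ of the arguments. If $f_0=1$ and all $J_j\ge0$, the $J_j$ are the densities of a random list of at most $r$ atoms.

Every polynomial of weight at most $r$ can be written in the form (13). Indeed, choose polynomials $h_i$ with $\int_0^1h_i(a)a^j\,da=\mathbf 1_{i=j}$ for $i,j\in[r]$, so that $z_{k,i}=\int_0^1h_i(a)z_k(a)\,da$. If the monomials of ordinary degree $j$ have coefficients of modulus at most $\beta W^{-j}$, this construction gives $|f_j|\le C\beta$, with $C$ independent of $W$.

The next lemma concerns a single site, whose index we omit. Put $\bar z=\int_0^1z(a)\,da$. By (12), a list of $\mathrm{Poi}_l(1/2)$ atoms with independent uniform amplitudes has generating polynomial

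$$\Gamma_0=\sum_{j\le l}\frac{(\bar z/2)^j}{j!}.$$

**Lemma 7.** *Let $\max(l,1)\le r\le2l+1$. For sufficiently small $\tau>0$, some random list of at most $r$ atoms, empty with positive probability, has generating polynomial $\Gamma_0\exp(\tau z_1-\tau^2\bar z)$.*

*Proof.* For $l<j\le r$, the part of ordinary degree $j$ is a positive multiple of $\tau^{j-l}\bar z^{\,l}z_1^{j-l}$, plus $O(\tau^{j-l+1})$. We claim that

$$\bar z^{\,l}z_1^{j-l}=\int_{[0,1]^j}\gamma_j(\mathbf a)\prod_iz(a_i)\,d\mathbf a\tag{14}$$

for some function $\gamma_j$ lying between two positive constants.

Let $\mathfrak m$ be the average, over subsets $T\subset[j]$ of size $l$, of the measures $\prod_{i\in T}a_i\,da_i\prod_{i\notin T}\delta_0(da_i)$. The left side of (14) equals $\int\prod_i(z(a_i)/a_i)\,d\mathfrak m$. After truncation at weight $r$, this integrand has degree at most $r-j\le l$ in $\mathbf a$. It therefore suffices to find $\gamma_j$ such that

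$$\int Q\,d\mathfrak m=\int Q\,a_1\cdots a_j\,\gamma_j\,d\mathbf a\qquad\text{whenever }\deg Q\le l.$$

The functionals on the right form a convex cone. If the left side were outside it, separation in finite dimensions would give a nonzero $Q\ge0$ on the cube with $\int Q\,d\mathfrak m\le0$. Then $Q$ would vanish on every $l$-dimensional coordinate face. Each monomial of $Q$ involves at most $l$ variables, so $Q=0$, a contradiction. This proves (14), and we may symmetrize $\gamma_j$.

In (13) we can now take $f_j=2^{-j}+O(\tau)$ for $j\le l$, and $f_j=\tau^{j-l}(c_j\gamma_j+O(\tau))$ with $c_j>0$ for $j>l$. For $j\le l$, the density $J_j$ tends uniformly to the positive constant density of the original list. For $j>l$, we have $J_j=\tau^{j-l}(c_j\gamma_j+O(\tau))$. All densities are thus positive for small $\tau$. ∎

Lemma 7 absorbs a floor only where the original list is random. We now arrange for this to happen at every frequency.

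**Proposition 8.** *Let $\max(l,1)\le r\le\min(L,2l+1)$. There are random configurations $\mathcal C_0$ and $\mathcal C_1$, four exchanges apart, with the following properties.*

- *$\mathcal C_0$ has a positive constant floor, independent of $N$, $p$ and $\kappa$, and at most $l$ atoms on any two adjacent sites.*
- *$\mathcal C_1$ has zero floor and at most $r$ atoms on any two adjacent sites.*
- *If $r>l$, then under $\mathcal C_1$ we have $\int\lambda_{l+1}(\Phi_y)\ge cA$ with probability at least $1-C/K$.*

*Proof.* Fix $\tau<1$ from Lemma 7. Let $W$ be a large constant, chosen in Step 3, and take $K+1$ divisible by $W$. Split the sites into consecutive regions $\mathcal R_b$ of size $W$. Add a fictitious region at each end, whose contents are discarded. Put $g=\tau/(2W)$.

*Step 1: the initial configuration.* For each $b$, form an independent *layer* on $\mathcal R_b\cup\mathcal R_{b+1}$. It has floor $g$ and $\mathrm{Poi}_l(1/2)$ atoms with independent uniform sites and amplitudes.

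Choose an independent uniform *cut* $k_b$ in each $\mathcal R_b$. Sites of $\mathcal R_b$ to the left of the cut show layer $b-1$, and those to the right show layer $b$. The cut itself has floor $g$ and no atoms. The resulting floor is constant. Two adjacent sites show atoms of only one layer, and hence carry at most $l$ atoms.

*Step 2: removing the floor away from the cuts.* Replace each layer by one with zero floor and three independent lists:

- *main* atoms, with amplitudes from Lemma 7 and independent uniform sites in $\mathcal R_b\cup\mathcal R_{b+1}$;
- in each of the two regions, $\mathrm{Poi}_r(\tau^2/2)$ *spare* atoms with independent uniform sites and amplitudes.

Let $z_i=(2W)^{-1}\sum_kz_{k,i}$, the sum running over the layer. The old and new layers both have generating polynomial $\Gamma_0e^{\tau z_1}$. Hiding a site sets its variables to zero. Given the cuts, this replacement is therefore an exchange.

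*Step 3: removing the floor at the cuts.* Condition on the amplitudes of the main atoms and on the region assigned to each, but not on their sites or on the cuts. The contents of different regions are then independent. Fix a region, and let $\Xi$ be its list of visible atoms. It has at most $4r$ entries. The constants in this step do not depend on $W$.

The floor at the cut contributes

$$\Delta=\frac1W\sum_{k\in\mathcal R_b}\big(e^{gz_{k,1}}-1\big)\,\mathbb E\Big[\prod_{o\in\Xi}\big(1+z(o)\big)\ \Big|\ k_b=k\Big]$$

to the generating polynomial of the region. The sites of the atoms are independent and uniform before hiding. Hence the coefficients of ordinary degree $j$ in the conditional expectation are $O(W^{-j})$. Also $g\le1/W$, and a given monomial arises from at most $r$ values of $k$. The coefficients of degree $j$ in $\Delta$ are therefore $O(W^{-j-1})$. By (13), $\Delta$ is represented by a signed measure on lists of at most $r$ atoms, with total mass zero and densities bounded by $C/W$.

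On the other hand, the law of $\Xi$ dominates a constant density $c>0$ on these lists. To see this, fix such a list. For large $W$, at least $W/4$ cut positions lie in the middle third of the region and avoid its sites. For each such cut, all main atoms are hidden with probability at least $4^{-2r}$. Independently, the two spare lists equal the left and right parts of the given list with density bounded below.

Choose $W$ so that $C/W\le c/2$, and add the signed measure to the law of $\Xi$. The result is a probability law that still dominates the density $c/2$. In particular, it gives probability at least $c/2$ to the empty list. With zero floor, it has the generating polynomial that the region had with its floor. Making this replacement in every region is a second exchange.

*Step 4: enforcing the rank.* Fix a prime $q\ge8r$ and thin the three configurations obtained so far by $q^{-2}$. The first becomes $\mathcal C_0$, with floor $g/q^2$. Lemma 6, applied to the last, gives $\mathcal C_1$.

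Finally, let $r>l$, and condition as in Step 3. With probability bounded below, a region has $l+1$ atoms of amplitude at least $1/2$ at one fixed interior site. They all survive the selection of Lemma 6 with probability $q^{-2(l+1)}$.

The Gram determinant of their directions is at most one. By the Cauchy–Binet formula, its mean is $p(p-1)\cdots(p-l)/p^{l+1}\ge c$. Thus $\lambda_{l+1}(Y_k)\ge c$ at that site with probability bounded below, independently over the regions. Each such site contributes at least $cA/K$ to $\int\lambda_{l+1}(\Phi_y)$. Chebyshev's inequality proves the last assertion. ∎

### C. Optimality of the rates

**Theorem 9 (Lower bounds).** *Under the assumptions of Section III, let $0\le l\le L$ and $d=\min(L+1,2l+2)$.*

*(a) Every estimator satisfies*

$$\sup_{\mathcal M_l}\mathbb P\big(|\hat\sigma^2-\sigma^2|\ge c\rho_{l+1}/p\big)\ge\tfrac13.$$

*(b) Every interval with coverage at least $1-\delta$ on $\mathcal M_L$ satisfies*

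$$\sup_{\mathcal M_l}\mathbb P\big(\mathrm{length}\ge c\rho_d/p\big)\ge1-3\delta.$$

*(c) Let $l<L$. For every test of $\mathcal M_l$ against $\mathcal M_{l,L}(\rho)$, the two maximal error probabilities sum to at least $1-\delta$. Here $\rho=c\rho_{l+1}$ if $\sigma^2=1$ is known, and $\rho=c\rho_d$ if $\sigma^2$ is unknown.*

*Proof.* Choose $\kappa$ small and $n_0$ large. By Lemmas 5 and 10(b), configurations at most four exchanges apart give laws of the record within $\delta/2$ in total variation. By (9) and (11), the two priors of Proposition 8 are supported on $\mathcal M_l$ and $\mathcal M_r$. Their noise variances are deterministic and differ by at least $c\rho_{r+1}/p$.

For (a), take $r=l$. An estimate cannot lie at less than half this distance from both values, so one of the two failure probabilities is at least $(1-\delta/2)/2$. When $l=0$, use instead the configurations without atoms and with floors one and zero. They differ by an exchange with $r=0$.

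For (b), take $r=d-1$. Under the first prior, the interval contains both variances with probability at least $1-3\delta$.

For (c) with unknown variance, take $r=d-1>l$ and use the last assertion of Proposition 8, with $C/K\le\delta/2$.

For (c) with known variance, take $r=l$ and zero floors. At every even site place $\mathrm{Poi}_l(1/2)$ atoms of amplitude one under the first prior, and $\mathrm{Poi}_{l+1}(1/2)$ under the second, independently over sites. By (12), this is an exchange. The separation follows from the Gram determinant argument above. ∎

**Remark (rational models).** These lower bounds also hold for moving average processes of unrestricted order with a causal rational relation $y_m=H(z)y_l$, as in [1]. Consider a configuration with at most $l\ge1$ atoms on any two adjacent sites. Going from left to right, assign the atoms to $l$ columns so that atoms on equal or adjacent sites receive different columns. This writes $\Phi_y=\Psi\Psi^*$ with a smooth $p\times l$ factor $\Psi$. Replace $\Psi$ by

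$$\epsilon\begin{bmatrix}0\\ I\end{bmatrix}+z^{-2J-1}\Pi_J\Psi,\qquad z=e^{\mathrm i\theta}.$$

This is a polynomial in $z^{-1}$ whose lower block is invertible at $z=\infty$, so $H$ is rational and causal. For fixed $N$ and $p$, taking $J$ large and then $\epsilon$ small changes the spectrum in Hölder norm, and the law of the record, by arbitrarily little.

## VI. Conclusion

For Gaussian low rank processes with spectra in a fixed trace-norm Hölder ball of order $\alpha>1/2$, the noise variance has minimax rate $\rho_{l+1}/p$. When the rank is at most a fixed $L\le p/2$, we have also determined the optimal length of confidence intervals at every rank. An unknown variance always makes rank testing polynomially harder, and for $2l+1\le L\le p/2$ it changes the rate exactly from $\rho_{l+1}$ to $\rho_{2l+2}$.

One testing case with $L\le p/2$ remains open. For unknown variance and $l<L\le2l$, we have only placed the rate between $\rho_{L+1}$ and $\rho_{2l+2}$. Unknown smoothness, growing rank and growing signal power are not treated here.

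## Appendix: Some useful results

**Lemma 10.** *On $\mathcal M_L$, each of the following holds up to an error $CN^{1/2-\alpha}$ in total variation.*

*(a) The segments of Section IV are independent.*

*(b) If $\Phi$ is real, the record is a fixed linear function of the frequency data.*

*Proof.* Let $\tilde\Phi=\Pi_{N_1/2}\Phi$, a trigonometric polynomial of degree at most $N_1$. By (3), $\sup\|\Phi-\tilde\Phi\|_F\le CN^{-\alpha}$, and both densities are at least $I/4$. The covariance matrices of the two records differ by at most $CN^{1/2-\alpha}$ in Frobenius norm. The same holds for the frequency data. The formula for Gaussian relative entropy and Pinsker's inequality give this bound in total variation as well.

Under $\tilde\Phi$, the segments are exactly independent, which proves (a). For (b), $\tilde\Phi$ is real and even. With $\theta_i=\pi i/N$, the vectors

$$(2N)^{-1/2}\sum_{i=0}^{2N-1}(\cos t\theta_i+\sin t\theta_i)\,\xi_i,\qquad t=1,\dots,N,$$

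have under $\tilde\Phi$ exactly the covariances of the record. ∎

**Lemma 11.** *On $\mathcal M_L$, for every $k\ge1$ and every $\theta$,*

$$\mathbb E\big(\|\hat\Phi-\Phi\|+|\operatorname{tr}(\hat\Phi-\Phi)|\big)^k\le C_k\eta^k.$$

*Proof.* By (3), the bias is at most $C\eta$ in trace norm. We use the Hanson–Wright inequality [17]: a quadratic form with matrix $B$ in a standard Gaussian vector differs from its mean by more than $C(\|B\|_F\sqrt t+\|B\|t)$ with probability at most $2e^{-t}$.

For a unit vector $u\in\mathbb C^p$, the matrix of the form $u^*\hat\Phi(\theta)u$ satisfies $\|B\|_F^2\le CK_0/N$ and $\|B\|\le CK_0/N$. A union bound over a $1/4$-net of at most $9^{2p}$ points gives

$$\|\hat\Phi-\mathbb E\hat\Phi\|\le C\Big(\sqrt{K_0(p+t)/N}+K_0(p+t)/N\Big)\le C\eta(1+t)$$

with probability at least $1-2e^{-t}$. For the trace, $\|B\|_F^2\le CpK_0/N=C\eta^2$, so the same tail bound holds. Integrating the tails proves the lemma. ∎
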